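\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\QT}{\mathcal{QT}_{\infty}}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Kato's square root estimate for sectorial quasi-Toeplitz $M$-matrices with nonnegative correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The square root of a quasi-Toeplitz $M$-matrix $A=T(a)+E$ is computed as a Toeplitz part plus a correction. We study its relative accuracy when $A$ is singular or nearly so. Assume that $E$ is entrywise nonnegative and that the symbol satisfies $|a|\le\mu\re a$. We prove Kato's estimate $\|A^{1/2}u\|_2^2\asymp\re\ip{Au}{u}$ with constants depending on $\mu$ alone. The size, bandwidth, condition number, number of levels and index set are arbitrary. Under the same assumptions, small relative perturbations of $E$ and of the symbol (in both its coefficients and its values) change every vector $A^{1/2}u$ by a small relative amount, and the two parts of $A^{1/2}$ do not cancel each other. Kato's estimate extends to sectorial semi-infinite quasi-Toeplitz $M$-matrices whose correction has negative entries only in the first $m$ rows and columns, with constants depending also on $m$. It also extends to sectorial L\'evy generators with Dirichlet conditions. Examples show that the sign assumptions are needed for a uniform bound.
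\end{abstract}

\section{Introduction}
The theory of $M$-matrix square roots goes back to Alefeld and Schneider \cite{AS}. Infinite $M$-matrices that differ from a Toeplitz matrix mainly near one corner describe random walks with a boundary \cite{BMMR}, and an arithmetic is available for computing with them without fixing a finite size \cite{BMR}.

The usual setting is the Banach algebra $\QT$ of matrices $T(a)+E$ indexed by $\mathbb Z^+$. The Toeplitz part $T(a)=(a_{j-i})$ has a symbol $a(z)=\sum_k a_kz^k$ with $\sum_k|a_k|<\infty$, and the correction $E$ has finite absolute row sums that tend to zero. Meng \cite{Meng} proved that if $A=\gamma(I-A_1)\in\QT$ with $\gamma>0$, $A_1\ge0$ and $\|A_1\|_\infty<1$, then $A$ has an $M$-matrix square root $S=T(\sqrt a)+E_S$ in $\QT$. Chen, Kim and Meng \cite{CKM} compute the two parts of $S$ separately, the first by interpolation at roots of unity and the second from a quadratic matrix equation.

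The error bounds in \cite{CKM} are normwise. If $A$ is nearly singular, they say little about the vectors $u$ for which $Su$ is small, and these are the vectors that determine $S^{-1}$. Two questions arise. Do the symbol and the correction of $A$ determine $Su$ to high relative accuracy for every $u$? And is it safe to compute the two parts separately, or can $T(\sqrt a)u$ and $E_Su$ be much larger than their sum? For finite $M$-matrices, Bini, Iannazzo, Meini and Meng \cite{BIMM} compute the entries of $S$ accurately, whatever the condition number. This does not control $Su$, because the entries of $S$ have both signs.

Both questions lead to the estimate
\begin{equation}\label{kato}
\kappa^{-1}\big(\re\ip{Au}{u}\big)^{1/2}\le\|A^{1/2}u\|\le\kappa\big(\re\ip{Au}{u}\big)^{1/2},\qquad u\in\ell^2,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Its validity is Kato's square root problem \cite{Kato61,Lions}. It is trivial for Hermitian operators and false for general sectorial ones \cite{Mc72}. The perturbation question is delicate even for positive definite matrices of order $n$, where the bound of Mathias \cite{Mathias} contains a factor of order $\log n$. Estimate \eqref{kato} was proved for elliptic differential operators in \cite{AHLMT}; see \cite{BEH,Bailey,Haardt} for boundary conditions, potentials and fractional operators. Those results concern operators of a fixed order in a fixed dimension, whereas the coefficients of a Toeplitz $M$-matrix need not obey any scaling law. For an uncorrected semi-infinite matrix $T(a)$ one can approach \eqref{kato} through interpolation of weighted Hardy spaces \cite{CMW}, but that route is tied to the half-line.

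We prove \eqref{kato} for $M$-matrices $T(a)+E$ with $E\ge0$ and $|a|\le\mu\re a$, with $\kappa$ equal to an absolute multiple of $\mu^{5/2}$. The matrix may be singular, and it may be multilevel, indexed by any subset of $\mathbb Z^d$. In this class both questions have a favourable answer, with constants depending only on $\mu$ (Theorem \ref{main} and Corollary \ref{parts}); the allowed perturbations are described in Definition \ref{class}. Symmetric symbols have $\mu=1$. For banded one-level symbols with $a'(1)=0$, the zero drift case, one can take $\mu$ equal to the bandwidth. For accretive $M$-matrices in $\QT$ whose correction is nonnegative outside finitely many rows and columns, we show that \eqref{kato} holds for $A$ and $A^T$ exactly when $A$ is sectorial (Theorem \ref{finite}).

The proof compares the resolvent of $A$ with those of two matrices for which \eqref{kato} is elementary: the symmetric part of $A$, and the circulant matrix that interpolates $a$ at roots of unity. Its new ingredient is a discrete analogue, uniform over all jump distributions, of an inequality of Lions and Villani \cite{LV}. We combine it with three known devices: the iteration of Rubio de Francia \cite{RdF}, conjugation of a form by a weight as in Davies \cite{Davies}, and comparison of capacities under a sector condition as in \cite{GL}.

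The rest of this section fixes notation. Section 2 proves the inequality for the Toeplitz part and uses it to construct weights. Section 3 treats the correction. Section 4 derives the results on the square root, and Section 5 contains examples.

\subsection{Preliminary concepts}
Inequalities between vectors or matrices, and the modulus $|\cdot|$, are entrywise. So are products, quotients and square roots of vectors. We write $\one$ for the vector of ones, and $c$ for a positive absolute constant that may change from line to line. A $Z$-matrix is a real matrix with nonpositive off-diagonal entries.

\begin{definition}
A bounded operator $B$ on $\ell^2$ is accretive if $\|u\|_B^2:=\re\ip{Bu}{u}\ge0$ for all $u$. It is $\mu$-sectorial, where $\mu\ge1$, if $|\ip{Bu}{u}|\le\mu\re\ip{Bu}{u}$ for all $u$, and sectorial if this holds for some $\mu$.
\end{definition}

A $\mu$-sectorial operator satisfies $|\ip{Bu}{v}|\le\mu\|u\|_B\|v\|_B$. The next lemma collects standard facts; part (iii) is a form of McIntosh's quadratic estimates \cite{Mc86}.

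\begin{lemma}\label{accretive}
Let $B$ be accretive and put $\I_B(u)^2=\int_0^\infty\|B(t+B)^{-1}u\|^2\,dt$.
\begin{itemize}
\item[\rm (i)] For $t>0$, both $t(t+B)^{-1}$ and $B(t+B)^{-1}$ are contractions. The unique accretive square root of $B$ is $B^{1/2}=\frac1\pi\int_0^\infty t^{-1/2}B(t+B)^{-1}dt$.
\item[\rm (ii)] If accretive operators $B_n$ converge strongly to $B$, then $B_n^{1/2}\to B^{1/2}$ strongly.
\item[\rm (iii)] $\frac2\pi\|B^{1/2}u\|^2\le\I_B(u)^2\le\frac\pi2\|B^{1/2}u\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) see \cite[Section V.3]{Katobook}. Part (ii) follows from the resolvent identity and dominated convergence.

For (iii), let $f_t(z)=z^{1/2}/(t+z)$. On the imaginary axis, $\int_0^\infty|f_t|^2dt\le\pi/2$. Sz.-Nagy's unitary dilation of $(I-B)(I+B)^{-1}$ therefore gives $\int_0^\infty\|f_t(B)v\|^2dt\le\frac\pi2\|v\|^2$, and likewise for $B^*$. Taking $v=B^{1/2}u$ gives the upper bound. For this $v$ we have $t(t+B)^{-1}v\to0$ as $t\to0$, so $v=\int_0^\infty f_t(B)^2v\,dt$. Hence
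\[
\|v\|^2=\int_0^\infty\ip{f_t(B)v}{f_t(B^*)v}\,dt\le\sqrt{\pi/2}\,\I_B(u)\|v\|.\qedhere
\]
\end{proof}

For $a(z)=\sum_{k\in\mathbb Z^d}a_kz^k$ with $\sum_k|a_k|<\infty$ and a nonempty set $\Omega\subseteq\mathbb Z^d$, let $T_\Omega(a)=(a_{y-x})_{x,y\in\Omega}$. The choice $d=1$, $\Omega=\mathbb Z^+$ gives $T(a)$.

\begin{definition}\label{class}
We call $a$ an $M$-symbol if $a_k\le0$ for $k\ne0$ and $\sum_ka_k\ge0$, and we call it $\mu$-sectorial if $|a|\le\mu\re a$ on the torus $\mathbb T^d$. The class $\M_\mu$ consists of the $Z$-matrices $A=T_\Omega(a)+E$ in which $a$ is a $\mu$-sectorial $M$-symbol and $E\ge0$ has bounded diagonal. A complex matrix $\Delta=T_\Omega(h)+F$ is an admissible perturbation of $A$ if
\[
|h_k|\le|a_k|\ \ (k\ne0),\qquad |h|\le|a|\ \text{ on }\mathbb T^d,\qquad |F|\le E.
\]
\end{definition}

No decay of $E$ is required. The class $\M_\mu$ is closed under transposition and under taking principal submatrices. If $a_k=a_{-k}$ and $h_k=h_{-k}$, the second condition on $h$ follows from the first together with $|h(1)|\le a(1)$.

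Every real matrix $B$ with bounded absolute row and column sums satisfies
\begin{equation}\label{energy}
\re\ip{Bu}{u}=-\frac12\sum_{x\ne y}B_{xy}|u_x-u_y|^2+\frac12\sum_x(B\one+B^T\one)_x|u_x|^2 .
\end{equation}

\begin{lemma}\label{zmatrix}
Let $A=T+E$ be a $Z$-matrix, where $T$ and $E$ have bounded absolute row and column sums, $T\one\ge0$, $T^T\one\ge0$ and $E\ge0$. Then $A$ and $T$ are accretive, and
\begin{itemize}
\item[\rm (i)] $\ip{E|u|}{|u|}\le\|u\|_A^2$ and $\|u\|_T^2\le2\|u\|_A^2$;
\item[\rm (ii)] $\|v\|_A\le\|u\|_A$ if $v$ is $|u|$, or the positive or negative part of the real or imaginary part of $u$.
\end{itemize}
\end{lemma}

\begin{proof}
For $B=A$ and $B=T$ all terms in \eqref{energy} are nonnegative. This gives accretivity and (ii). It also gives $\ip{E|u|}{|u|}\le\frac12\sum_x(E\one+E^T\one)_x|u_x|^2\le\|u\|_A^2$. Since $T=A-E$, part (i) follows.
\end{proof}

Let $A=\gamma(I-A_1)$ be accretive, with $\gamma>0$ and $A_1\ge0$. Then $A_1$ has numerical radius at most one, and by the power inequality so do its powers. Hence
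\begin{equation}\label{binomial}
A^{1/2}=\sqrt\gamma\,\Big(I-\sum_{j\ge1}\Big|\binom{1/2}{j}\Big|A_1^j\Big),
\end{equation}
because the series converges in norm to an accretive square root. When $A\in\QT$ and $\|A_1\|_\infty<1$, this is the matrix computed in \cite{Meng,CKM}.

\section{Estimating the Toeplitz part}
In Sections 2 and 3, vectors and matrices are indexed by $G=(\mathbb Z/n\mathbb Z)^d$. For nonnegative vectors $p$ and $g$, define
\[
\Gamma_p(g)_x=\sum_{k\in G}p_k\big(\sqrt{g_{x+k}}-\sqrt{g_x}\big)^2 .
\]
Lions and Villani \cite{LV} bound $|\nabla\sqrt g|^2$ by the second derivatives of $g$ in Lebesgue norms. We need a discrete version whose constant does not depend on $p$, $n$ or $d$.

\begin{lemma}\label{gradient}
Let $q_k=q_{-k}\ge0$ and $(Dg)_x=\sum_kq_k(g_x-g_{x+k})$. Then $\|\Gamma_q(g)\|\le5\|Dg\|$ for every $g\ge0$.
\end{lemma}

\begin{proof}
Given $x,j,k\in G$, define real numbers $m,\alpha,\beta,\delta$ by
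\begin{align*}
\sqrt{g_x}&=m+\alpha+\beta+\delta,&\sqrt{g_{x+j}}&=m-\alpha+\beta-\delta,\\
\sqrt{g_{x+k}}&=m+\alpha-\beta-\delta,&\sqrt{g_{x+j+k}}&=m-\alpha-\beta+\delta.
\end{align*}
For a polynomial $P$ in these numbers, put $\{P\}=16\sum_{x,j,k}q_jq_kP$. This sum is unchanged if $(x,j,k)$ is replaced by $(x+j,-j,k)$, by $(x+k,j,-k)$ or by $(x,k,j)$. The first substitution changes the signs of $\alpha,\delta$, the second changes the signs of $\beta,\delta$, and the third exchanges $\alpha$ and $\beta$. So a monomial contributes only if its exponents of $\alpha,\beta,\delta$ have the same parity. With $\Gamma=\Gamma_q(g)$, we obtain
\begin{align*}
\|\Gamma\|^2&=\{(\alpha+\delta)^2(\beta+\delta)^2\}=\{(\alpha^2+\delta^2)(\beta^2+\delta^2)\},\\
\ip{\Gamma}{Dg}&=\{(\alpha+\delta)^2(\beta+\delta)(m+\alpha)\}=\{2m\alpha\beta\delta+\delta^2(\alpha^2+\beta^2)\},\\
\|Dg\|^2&=\{(\alpha+\delta)(m+\beta)(\beta+\delta)(m+\alpha)\}=\{(\alpha\beta+m\delta)^2\}.
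\end{align*}
Thus $\|\Gamma\|^2+3\ip{\Gamma}{Dg}=\{P\}$, where
\[
P=\alpha^2\beta^2+6m\alpha\beta\delta+\delta^2(4\alpha^2+4\beta^2+\delta^2).
\]

We claim that $P\le9(\alpha\beta+m\delta)^2$. Let $\xi=|\alpha\beta|$ and $\omega=m|\delta|$. The four square roots are nonnegative, so $|\alpha|,|\beta|,|\delta|\le m$. If $\alpha\beta\delta\ge0$, then
\[
P\le\xi^2+6\xi\omega+9\omega^2\le9(\xi+\omega)^2=9(\alpha\beta+m\delta)^2 .
\]
If $\alpha\beta\delta<0$, one of the four square roots equals $m-|\alpha|-|\beta|-|\delta|$. Then $\alpha^2+\beta^2+\delta^2\le m^2$, and
\[
P\le\xi^2-6\xi\omega+4\omega^2=5(\xi-\omega)^2-(2\xi-\omega)^2\le5(\alpha\beta+m\delta)^2 .
\]
This proves the claim. Hence $\|\Gamma\|^2\le3\|\Gamma\|\,\|Dg\|+9\|Dg\|^2$, which implies the lemma.
\end{proof}

Until the end of Section 3, fix a $\mu$-sectorial circulant $Z$-matrix $C$. Write $C_{xy}=-p_{y-x}$ for $x\ne y$, and set $p_0=0$. Fix also a complex circulant $N$ such that $|N_{xy}|\le p_{y-x}$ for $x\ne y$, and such that on each Fourier vector the eigenvalue of $N$ is no larger in modulus than that of $C$. Put
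\[
L=I+C,\qquad H=\tfrac12(L+L^T),\qquad q_k=\tfrac12(p_k+p_{-k}).
\]
Since $C\one=C^T\one\ge0$, the matrices $L$ and $H$ have nonnegative inverses. Comparing eigenvalues gives, for all complex vectors $v,w$,
\begin{gather}
\|Nv\|,\ \|(H-I)v\|,\ \|(L-H)v\|\le\|Cv\|\le\|Lv\|=\|L^Tv\|,\label{circ1}\\
\|v\|,\ \|(H-I)v\|\le\|Hv\|\le\|Lv\|,\label{circ2}\\
|w^TLv|,\ |w^TNv|\le\mu\|v\|_L\|w\|_L.\label{circ3}
\end{gather}

For $g\ge0$ let
\[
\Theta(g)=\Gamma_p(g)+|Cg|+|Ng|.
\]
We have $\Gamma_p\le2\Gamma_q$. Also $\|Dg\|\le\|Cg\|$, because $D$ is positive semidefinite and $H-I-D$ is a nonnegative multiple of $I$. By Lemma \ref{gradient},
\begin{equation}\label{theta}
\|\Theta(g)\|\le12\|Cg\|.
\end{equation}
The function $(\sqrt s-\sqrt t)^2=s+t-2\sqrt{st}$ is convex and homogeneous, so $\Theta$ is positively homogeneous and subadditive.

For $J\in\{L,L^T\}$, call $g\ge0$ a \emph{$J$-weight} if $\Theta(g)\le24Jg$. The $J$-weights form a convex cone that contains $\one$. The iteration of Rubio de Francia \cite{RdF} provides enough of them.

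\begin{lemma}\label{weights}
For every $f\ge0$ there are $J$-weights $g,g'$ such that $J^{-1}f=g-g'$ and $\|Jg'\|\le\|CJ^{-1}f\|\le\|f\|$.
\end{lemma}

\begin{proof}
Set $f_0=f$ and $f_{j+1}=\Theta(J^{-1}f_j)/24$. By \eqref{theta} and \eqref{circ1}, $\|f_{j+1}\|\le\frac12\|CJ^{-1}f_j\|\le\frac12\|f_j\|$. Let $g=\sum_{j\ge0}J^{-1}f_j$ and $g'=\sum_{j\ge1}J^{-1}f_j$. Subadditivity and continuity give $\Theta(g)\le24\sum_{j\ge1}f_j\le24Jg$, and similarly for $g'$. Finally, $\|Jg'\|\le2\|f_1\|\le\|CJ^{-1}f\|$.
\end{proof}

\section{Estimating the correction part}
We first show that \eqref{circ3} survives when rows and columns are scaled by two different weights. We then add a correction to $C$ and compare the resulting matrix with its symmetric part.

\subsection{A weighted sector inequality}
Let $\phi>0$ be an $L$-weight and $g>0$ an $L^T$-weight. For a matrix $K$, define the bilinear form
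\[
K[e,b]=(gb)^TK(\phi e)=\sum_{x,y}K_{xy}\,g_x\phi_y\,e_yb_x .
\]
Put $\rho=g\,(L\phi)+\phi\,(L^Tg)\ge0$. Identity \eqref{energy}, applied to the matrix $(L_{xy}g_x\phi_y)$, gives
\begin{equation}\label{X}
X(e)^2:=\re L[e,\bar e]=\frac12\sum_{x\ne y}p_{y-x}g_x\phi_y|e_x-e_y|^2+\frac12\sum_x\rho_x|e_x|^2 .
\end{equation}

\begin{lemma}\label{twisted}
For all complex vectors $e,b$, we have $|L[e,b]|+|N[e,b]|\le c\mu X(e)X(b)$.
\end{lemma}

\begin{proof}
Let $\sigma=\sqrt{\phi g}$ and $r_{xy}=\sqrt{g_x\phi_y}$. Then $r_{xy}r_{yx}=\sigma_x\sigma_y$ and
\[
r_{xy}-r_{yx}=\sqrt{g_x}\big(\sqrt{\phi_y}-\sqrt{\phi_x}\big)-\sqrt{\phi_x}\big(\sqrt{g_y}-\sqrt{g_x}\big).
\]
Since $\phi$ and $g$ are weights,
\[
\chi_x:=\sum_yp_{y-x}(r_{xy}-r_{yx})^2\le2\big(g\,\Gamma_p(\phi)+\phi\,\Gamma_p(g)\big)_x\le48\rho_x .
\]
For $K\in\{C,N\}$, we have
\[
K[e,b]-(\sigma b)^TK(\sigma e)=\sum_{x\ne y}K_{xy}r_{xy}(r_{xy}-r_{yx})(e_y-e_x)b_x+\sum_xz_xe_xb_x,
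\]
where
\begin{align*}
z_x&=\sum_yK_{xy}r_{xy}(r_{xy}-r_{yx})\\
&=\frac12\big(g\,(K\phi)-\phi\,(Kg)\big)_x+\frac12\sum_{y\ne x}K_{xy}(r_{xy}-r_{yx})^2 .
\end{align*}
The weight conditions give $|z|\le12\rho+\frac12\chi\le36\rho$. By the Cauchy--Schwarz inequality, the double sum is bounded in modulus by
\[
\Big(\sum_{x\ne y}p_{y-x}r_{xy}^2|e_y-e_x|^2\Big)^{1/2}\Big(\sum_x\chi_x|b_x|^2\Big)^{1/2}.
\]
In view of \eqref{X}, it follows that
\begin{equation}\label{difference}
|K[e,b]-(\sigma b)^TK(\sigma e)|\le cX(e)X(b).
\end{equation}
The left side vanishes for $K=I$, so \eqref{difference} holds for $K=L$ as well. Taking $K=L$ and $b=\bar e$ gives $\|\sigma e\|_L\le cX(e)$ for every $e$. The lemma now follows from \eqref{circ3} and \eqref{difference}.
\end{proof}

\subsection{Comparison with the symmetric part}
Let $V\ge0$ be such that $B=C+V$ is a $Z$-matrix, and let $V'$ be a complex matrix with $|V'|\le V$. For $\zeta\in\mathbb C$, set
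\[
L_\zeta=L+\zeta N,\qquad V_\zeta=V+\zeta V',\qquad B_\zeta=B+\zeta(N+V').
\]
Let $U=\frac12(V+V^T)$ and $B_s=\frac12(B+B^T)$. Then $I+B_\zeta=L_\zeta+V_\zeta$ and $I+B_s=H+U$. We abbreviate $Q(K)=K(I+K)^{-1}$.

\begin{theorem}\label{comparison}
There is an absolute constant $c_0\in(0,\frac13]$ such that, for $|\zeta|\le c_0/\mu$, the matrix $B_\zeta$ is accretive and
\[
\|Q(B_\zeta)u\|\le c\mu^2\big(\|Q(B_s)u\|+\|Q(C)u\|\big)\qquad\text{for all }u\ge0 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{zmatrix}(i), $|\ip{(N+V')v}{v}|\le\mu\|v\|_C^2+\|v\|_B^2\le3\mu\|v\|_B^2$ for every $v$. So $B_\zeta$ is accretive. By continuity we may assume $u>0$. Put $\eta=\|Q(C)u\|$ and $\eta_s=\|Q(B_s)u\|$. We use \eqref{circ1}, \eqref{circ2} and Lemma \ref{accretive}(i) throughout.

\smallskip
\emph{Step 1: replacing $u$ by a weight.} Lemma \ref{weights} gives an $L$-weight $\phi\ge L^{-1}u>0$ with $\|L\phi-u\|\le\eta$. Hence $\|C\phi\|\le2\eta$ and $\|\phi-u\|\le3\eta$. Define $v=(L_\zeta+V_\zeta)^{-1}V_\zeta\phi$, so that
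\begin{equation}\label{veq}
L_\zeta v=V_\zeta(\phi-v).
\end{equation}
Since $Q(B_\zeta)\phi=v+(I+B_\zeta)^{-1}(C+\zeta N)\phi$, we have $\|Q(B_\zeta)u\|\le\|v\|+7\eta$. It remains to prove that $\|v\|\le c\mu^2(\eta+\eta_s)$.

\smallskip
\emph{Step 2: the symmetric problem.} Let $\psi=H^{-1}|H\phi|$. Then $\psi\ge\phi$ and $H\psi\ge0$. Since $u\ge0$ and $\|H\phi-u\|\le5\eta$, the negative part of $H\phi$ has norm at most $5\eta$. Thus $\|H(\psi-\phi)\|\le10\eta$, which gives $\|\psi-u\|\le13\eta$ and $\|(H-I)\psi\|\le12\eta$. Define $w=(H+U)^{-1}U\psi$, so that
\begin{equation}\label{weq}
Hw=U(\psi-w).
\end{equation}
The matrix $H+U$ is a strictly diagonally dominant $Z$-matrix with positive diagonal, so its inverse is nonnegative. Therefore $w\ge0$ and $\psi-w=(H+U)^{-1}H\psi\ge0$. The vector $b=w/\psi$ thus satisfies $0\le b\le\one$. From $w=Q(B_s)\psi-(I+B_s)^{-1}(H-I)\psi$ we get
\begin{equation}\label{wnorm}
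\|w\|\le\eta_s+25\eta .
\end{equation}

\smallskip
\emph{Step 3: using $b$ as a test vector.} Let $g>0$ be any $L^T$-weight. In the notation of Section 3.1, put
\[
\mathcal F_\zeta(e,e')=L_\zeta[e,e']+V_\zeta[\one-e,\one-e'],\qquad Y(e)^2=\re\mathcal F_0(e,\bar e).
\]
Applying \eqref{energy} to both terms gives
\begin{equation}\label{Y}
\begin{aligned}
Y(e)^2={}&\frac12\sum_{x\ne y}(p_{y-x}-V_{xy})g_x\phi_y|e_x-e_y|^2\\
&+\frac12\sum_{x,y}V_{xy}g_x\phi_y\big(|1-e_x|^2+|1-e_y|^2\big)+\frac12\sum_x\rho_x|e_x|^2 .
\end{aligned}
\end{equation}
All terms are nonnegative, because $B$ is a $Z$-matrix. From $|e_x-e_y|^2\le2|1-e_x|^2+2|1-e_y|^2$ we get $X(e)^2\le2Y(e)^2$. For $K\in\{V,V'\}$, the Cauchy--Schwarz inequality gives $|K[\one-e,\one-e']|\le2Y(e)Y(e')$. By Lemma \ref{twisted}, if $c_0$ is small enough, then
\[
|\mathcal F_\zeta(e,e')|\le c\mu Y(e)Y(e'),\qquad\re\mathcal F_\zeta(e,\bar e)\ge\tfrac12Y(e)^2 .
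\]
Now take $e=v/\phi$. By \eqref{veq}, $\mathcal F_\zeta(e,e')=g^TL_\zeta v$ for every $e'$. The choices $e'=\bar e$ and $e'=b$ give $\frac12Y(e)^2\le|g^TL_\zeta v|\le c\mu Y(e)Y(b)$. Therefore
\begin{equation}\label{cea}
|g^TL_\zeta v|\le c\mu^2Y(b)^2 .
\end{equation}

\smallskip
\emph{Step 4: bounding $Y(b)$.} Formula \eqref{Y} is an algebraic identity, so it also holds with $H,U,\psi$ in place of $L,V,\phi$. Together with \eqref{weq}, it yields
\[
g^THw=\Sigma+\frac12\sum_x\big(g\,(H\psi)+\psi\,(Hg)\big)_xb_x^2,
\]
where
\begin{align*}
\Sigma={}&\frac12\sum_{x\ne y}(q_{y-x}-U_{xy})g_x\psi_y(b_x-b_y)^2\\
&+\frac12\sum_{x,y}U_{xy}g_x\psi_y\big((1-b_x)^2+(1-b_y)^2\big).
\end{align*}
We have $0\le p_{y-x}-V_{xy}\le2(q_{y-x}-U_{xy})$ for $x\ne y$, as well as $V\le2U$ and $\phi\le\psi$. Hence
\begin{align*}
Y(b)^2&\le2\Sigma+\frac12\sum_x\rho_xb_x^2\\
&=2g^THw+\sum_xb_x^2\Big(g\,\big(\tfrac12L\phi-H\psi\big)+\tfrac12\phi\,(L^Tg)-\psi\,(Hg)\Big)_x .
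\end{align*}
Here $\frac12L\phi-H\psi\le\frac12|(L-H)\phi|$, because $H\psi=|H\phi|$. Moreover $b^2\le\one$ and $b^2\phi\le b^2\psi\le w$. It follows that
\begin{align*}
Y(b)^2&\le3\|w\|\,\|Hg\|+\tfrac12\|w\|\,\|L^Tg\|+\tfrac12\|g\|\,\|C\phi\|\\
&\le(4\|w\|+\eta)\|L^Tg\| .
\end{align*}

\smallskip
\emph{Step 5: duality.} By Step 4, \eqref{wnorm} and \eqref{cea},
\[
|g^TL_\zeta v|\le c\mu^2(\eta+\eta_s)\|L^Tg\|
\]
for every positive $L^T$-weight $g$. Replacing $g$ by $g+\epsilon\one$ and letting $\epsilon\to0$ extends this to all $L^T$-weights. Given $f\ge0$, write $(L^T)^{-1}f=g-g'$ as in Lemma \ref{weights}. Since $\|L^Tg\|+\|L^Tg'\|\le3\|f\|$, we obtain
\[
|f^TL^{-1}L_\zeta v|\le c\mu^2(\eta+\eta_s)\|f\| .
\]
Splitting a complex $f$ into four nonnegative parts gives $\|L^{-1}L_\zeta v\|\le c\mu^2(\eta+\eta_s)$. Finally $\|L^{-1}L_\zeta-I\|\le|\zeta|\le\frac13$, so $\|v\|\le c\mu^2(\eta+\eta_s)$.
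\end{proof}

\section{From circulant matrices to the square root}
We now embed finite sections in circulant matrices and integrate the estimate of Theorem \ref{comparison}.

\subsection{Nonnegative corrections}
The aliasing error made by interpolating an $M$-symbol at roots of unity has a fixed sign, a fact also used in \cite[Section 2]{CKM}. It can therefore be absorbed in the correction.

\begin{theorem}\label{main}
There is an absolute constant $c$ such that the following hold for every $A\in\M_\mu$ and every $u\in\ell^2(\Omega)$.
\begin{itemize}
\item[\rm (i)] $c^{-1}\mu^{-5/2}\|u\|_A\le\|A^{1/2}u\|\le c\mu^{5/2}\|u\|_A$.
\item[\rm (ii)] If $\Delta$ is an admissible perturbation and $|\zeta|\le1/(c\mu)$, then $A+\zeta\Delta$ is accretive and
\[
\big\|(A+\zeta\Delta)^{1/2}u-A^{1/2}u\big\|\le c\mu^6|\zeta|\,\|A^{1/2}u\| .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $A=T_\Omega(a)+E$ and $\Delta=T_\Omega(h)+F$. We first show that, for $|\zeta|\le c_0/\mu$, the matrix $A+\zeta\Delta$ is accretive and
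\begin{equation}\label{upper}
\|(A+\zeta\Delta)^{1/2}u\|\le c\mu^{5/2}\|u\|_A .
\end{equation}

Suppose that $\Omega$ is finite. Choose $n$ so large that reduction modulo $n$ is injective on $\Omega$, and regard $\Omega$ as a subset of $G$. Define
\[
C_{xy}=\sum_{k\equiv y-x}a_k,\qquad N_{xy}=\sum_{k\equiv y-x}h_k .
\]
The eigenvalues of these circulants are the values of $a$ and $h$ at the points of $\mathbb T^d$ whose coordinates are $n$th roots of unity. So $C$ and $N$ satisfy the assumptions of Section 2.

Extend $A$ and $\Delta$ to $G$ by $B=A\oplus a_0I$ and $\Delta'=\Delta\oplus h_0I$, and extend $E$, $F$ and $u$ by zero. Let $V=B-C$ and $V'=\Delta'-N$. Then
\[
V_{xy}=E_{xy}+\sum_{k\in\Lambda_{xy}}|a_k|,\qquad V'_{xy}=F_{xy}-\sum_{k\in\Lambda_{xy}}h_k .
\]
Here $\Lambda_{xy}$ is the residue class of $y-x$, from which the element $y-x$ is removed if $x,y\in\Omega$ or $x=y$. In particular $0\notin\Lambda_{xy}$. Hence $|V'|\le V$, and $B$ is a $Z$-matrix.

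For $t>0$, apply Theorem \ref{comparison} to $C/t$, $N/t$, $V/t$ and $V'/t$. Squaring and integrating in $t$ gives
\[
\I_{B_\zeta}(u)\le c\mu^2\big(\I_{B_s}(u)+\I_C(u)\big),\qquad u\ge0 .
\]
Since $B_s$ is symmetric, $\|B_s^{1/2}u\|=\|u\|_A$. Since $C$ is normal, $\|C^{1/2}u\|^2\le\mu\|u\|_C^2\le2\mu\|u\|_A^2$, by Lemma \ref{zmatrix}(i). Lemma \ref{accretive}(iii) now gives \eqref{upper} for $u\ge0$, and Lemma \ref{zmatrix}(ii) extends it to complex $u$.

If $\Omega$ is infinite, let $P_j$ be the coordinate projections onto finite sets increasing to $\Omega$. The operators $P_j(A+\zeta\Delta)P_j$ are accretive and converge strongly to $A+\zeta\Delta$. So \eqref{upper} follows from the finite case and Lemma \ref{accretive}(ii).

Taking $\zeta=0$ gives the upper bound in (i), for $A^T$ as well as for $A$. The lower bound follows from
\begin{equation}\label{dual}
\|u\|_A^2\le|\ip{Au}{u}|\le\|A^{1/2}u\|\,\|(A^T)^{1/2}u\| .
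\end{equation}
By Lemma \ref{accretive}(i), the function $\zeta\mapsto(A+\zeta\Delta)^{1/2}u$ is analytic for $|\zeta|<c_0/\mu$. The Schwarz lemma and \eqref{upper} bound the left side of (ii) by $c\mu^{7/2}|\zeta|\,\|u\|_A$. The lower bound in (i) completes the proof.
\end{proof}

The next result justifies computing the two parts of the square root separately in the class $\M_\mu$.

\begin{corollary}\label{parts}
Let $A=T_\Omega(a)+E\in\M_\mu$, and write $S=A^{1/2}=T_\Omega(s)+E_S$ with $s=\sqrt a$. Then $E_S\ge0$, and for all $u$,
\[
\|T_\Omega(s)u\|+\big\|E_S|u|\big\|\le c\mu^5\|Su\| .
\]
If $\hat S=T_\Omega(\hat s)+\hat E$ satisfies $|\hat s-s|\le\epsilon|s|$ on $\mathbb T^d$ and $|\hat E-E_S|\le\epsilon E_S$, then
\[
\|\hat Su-Su\|\le c\mu^5\epsilon\|Su\| .
\]
\end{corollary}

\begin{proof}
Write $A=\gamma(I-A_1)$ with $\gamma>0$ and $A_1\ge0$. The symbol $r=1-a/\gamma$ has nonnegative coefficients and $A_1\le T_\Omega(r)$. Thus $A_1^j\le T_\Omega(r^j)$, and \eqref{binomial} gives $E_S\ge0$.

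If $|f|\le|s|$ on $\mathbb T^d$, then Parseval's identity and Lemma \ref{zmatrix}(i) give
\[
\|T_\Omega(f)u\|^2\le\mu\|u\|_{T_\Omega(a)}^2\le2\mu\|u\|_A^2 .
\]
Hence $\|E_S|u|\|\le\|S|u|\|+\|T_\Omega(s)|u|\|\le c\mu^{5/2}\|u\|_A$, by Theorem \ref{main}(i) and Lemma \ref{zmatrix}(ii). Both assertions now follow from $\|u\|_A\le c\mu^{5/2}\|Su\|$.
\end{proof}

If $A$ is invertible, we may apply the corollary to $A$ and $A^T$ and obtain
\[
\|\hat SS^{-1}-I\|\le c\mu^5\epsilon,\qquad\|S^{-1}\hat S-I\|\le c\mu^5\epsilon .
\]
So, for small $\epsilon$, solving a linear system with $\hat S$ in place of $S$ also causes a small relative error.

\subsection{Finite corrections of arbitrary sign}
For an accretive operator $B$, let $\kappa(B)$ be the least $\kappa\in[1,\infty]$ such that $\I_B(u)\le\kappa\|u\|_B$ and $\I_{B^*}(u)\le\kappa\|u\|_B$ for all $u$. We show that this quantity stays under control when one row and one column are added.

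\begin{lemma}\label{border}
Let $B$ be a $\mu$-sectorial operator on $\mathbb C\oplus\ell^2$ with $\|u\|_B^2\ge\lambda\|u\|^2$ for some $\lambda>0$. Let $B'$ be obtained by deleting its first row and column. Then $\kappa(B)\le17\mu^3\kappa(B')^3$.
\end{lemma}

\begin{proof}
Put $\nu=\mu\kappa(B')$ and $R_t=0\oplus(t+B')^{-1}$ for $t\ge0$. Given $v$, the vector $v'=R_0Bv$ satisfies $\|v'\|_B^2=\re\ip{Bv}{v'}$, so $\|v'\|_B\le\mu\|v\|_B$. Since $R_tBv=R_tBv'$, we have
\begin{equation}\label{R}
\int_0^\infty\|R_tBv\|^2dt\le\nu^2\|v\|_B^2 .
\end{equation}
The same holds for $R_t^*B^*$.

Let $x_t=e_1-R_tBe_1$ and $y_t=e_1-R_t^*B^*e_1$, where $e_1$ is the first unit vector. Let $\sigma_t$ be the Schur complement of $t+B'$ in $t+B$. Then $(t+B)x_t=\sigma_te_1$ and $(t+B^*)y_t=\bar\sigma_te_1$. Consequently
\[
\re\sigma_t=t\|x_t\|^2+\|x_t\|_B^2=t\|y_t\|^2+\|y_t\|_B^2,
\]
and
\begin{equation}\label{schur}
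(t+B)^{-1}f=R_tf+\sigma_t^{-1}\ip{f}{y_t}x_t .
\end{equation}

For $0\le s\le t$ we have $x_s=(I-sR_s)x_t-R_sBx_t$, where $\|I-sR_s\|\le1$. By \eqref{R}, $\int_0^t\|x_s\|^2ds\le2\nu^2|\sigma_t|$, and the same holds for $y_s$. Also $\sigma_0=\ip{Bx_0}{x_t}$, which gives $|\sigma_0|\le\mu^2|\sigma_t|$. Thus
\[
\omega(t):=|\sigma_0|+\int_0^t\big(\|x_s\|^2+\|y_s\|^2\big)ds\le5\nu^2|\sigma_t| .
\]

Take $f=Bu$. Since $\frac{d}{dt}y_t=-R_t^*y_t$, we have
\[
|\ip{f}{y_t}|\le\mu\|u\|_B\,\omega(0)^{1/2}+\int_0^t\|R_sf\|\,\omega'(s)^{1/2}ds .
\]
Hardy's inequality in the variable $\omega(t)-\omega(0)$, followed by \eqref{R}, gives
\[
\int_0^\infty\frac{\omega'(t)}{\omega(t)^2}|\ip{f}{y_t}|^2dt\le2\mu^2\|u\|_B^2+8\int_0^\infty\|R_sf\|^2ds\le10\nu^2\|u\|_B^2 .
\]
Since $\|x_t\|^2/|\sigma_t|^2\le25\nu^4\omega'(t)/\omega(t)^2$, formula \eqref{schur} yields $\I_B(u)\le(\nu+\sqrt{250}\,\nu^3)\|u\|_B\le17\nu^3\|u\|_B$. The argument for $B^*$ is the same.
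\end{proof}

\begin{theorem}\label{finite}
Let $A=T(a)+E\in\QT$ be an $M$-matrix that is bounded and accretive on $\ell^2$, and suppose that $E_{ij}\ge0$ for all $i,j>m$. Then \eqref{kato} holds for both $A$ and $A^T$ with some finite $\kappa$ if and only if $A$ is sectorial. If $A$ is $\mu$-sectorial, $\kappa$ can be chosen to depend only on $\mu$ and $m$.
\end{theorem}

\begin{proof}
If \eqref{kato} holds for $A$ and $A^T$, then $A$ is $\kappa^2$-sectorial by \eqref{dual}.

Conversely, let $A$ be $\mu$-sectorial. The rows of $E$ tend to zero, so $a_k\le0$ for $k\ne0$. For $|z|=1$, apply the sector inequality to the vector $(z,z^2,\dots,z^n,0,\dots)$ preceded by $j$ zeros. Letting $j\to\infty$, dividing by $n$ and letting $n\to\infty$ gives $|a(z)|\le\mu\re a(z)$. So $a$ is a $\mu$-sectorial $M$-symbol.

For $\lambda>0$, deleting the first $m$ rows and columns of $A+\lambda I$ therefore leaves a matrix in $\M_\mu$. Theorem \ref{main}, Lemma \ref{accretive}(iii) and $m$ applications of Lemma \ref{border} bound $\kappa(A+\lambda I)$ in terms of $\mu$ and $m$. Letting $\lambda\to0$ and using Lemma \ref{accretive} gives the upper bound in \eqref{kato} for $A$ and $A^T$. The lower bound follows from \eqref{dual}.
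\end{proof}

\subsection{L\'evy generators}
Because its constants are uniform, Theorem \ref{main} passes to continuum limits. Let $\Psi$ be the exponent of a possibly killed L\'evy process on $\mathbb R^d$. That is, $\Psi$ is continuous and each $e^{-t\Psi}$, $t>0$, is the Fourier transform of a sub-probability measure. For an open set $O$, let $\mathcal D$ be the closure of $C_c^\infty(O)$ in the norm $\|(1+|\Psi|)^{1/2}\hat u\|_{L^2}$.

\begin{corollary}
Suppose that $|\Psi|\le\mu\re\Psi$. Let $\mathcal A$ be the operator on $L^2(O)$ associated with the form $\int\Psi\,\hat u\,\overline{\hat v}$ on $\mathcal D$. Then $\mathcal A^{1/2}$ has domain $\mathcal D$, and the bounds of Theorem \ref{main}(i) hold with $\|u\|_{\mathcal A}^2=\int\re\Psi\,|\hat u|^2$.
\end{corollary}

\begin{proof}
Fix $\lambda>0$ and $f\in L^2(O)$. For a closed sectorial form $\mathfrak b$ on a subspace $\mathcal V$, let $u_t\in\mathcal V$ solve $\mathfrak b(u_t,v)+t\ip{u_t}{v}=\ip{f}{v}$ for all $v\in\mathcal V$. Consider the inequality
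\begin{equation}\label{weak}
\int_\lambda^\infty\|u_t\|^2dt\le c\mu^5\re\ip{f}{u_\lambda}.
\end{equation}
By Fatou's lemma, it passes to the limit whenever each $u_t$ converges weakly in $L^2$.

The function $\Psi_n=n\Psi/(n+\Psi)$ is $\mu$-sectorial, and $1-\Psi_n/n$ is the Fourier transform of a sub-probability measure. Let $K\subset O$ be a finite union of closed dyadic cubes. On the step functions of a fine dyadic grid in $K$, the form of $\Psi_n$ has a matrix $T_\Omega(a)\in\M_\mu$. So \eqref{weak} holds on this space, by Theorem \ref{main} and Lemma \ref{accretive}(iii) applied to $T_\Omega(a+\lambda)$.

We take three limits. First, refining the grid gives \eqref{weak} for $\Psi_n$ on $L^2(K)$, by convergence of the Galerkin method. Second, let $n\to\infty$. The functions $(1+|\Psi_n|)^{1/2}\hat u_t$ stay bounded in $L^2$, while $|\Psi_n|\le|\Psi|$ and $\Psi_n\to\Psi$ locally uniformly. Hence $u_t$ converges weakly to the solution for $\Psi$ on $\mathcal D_K=\{u\in L^2(K):|\Psi|^{1/2}\hat u\in L^2\}$. Third, the spaces $\mathcal D_K$ lie in $\mathcal D$, by mollification, and their union is dense. Galerkin convergence as $K$ increases to $O$ gives \eqref{weak} on $\mathcal D$.

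Lemma \ref{accretive}(iii) holds for maximal accretive operators, with the same proof. So \eqref{weak} gives $\|(\lambda+\mathcal A)^{1/2}u\|\le c\mu^{5/2}\|u\|_{\lambda+\mathcal A}$ on the domain of $\mathcal A$, and by density on $\mathcal D$. Let $\lambda\to0$, and argue in the same way for $\mathcal A^*$. As in \eqref{dual}, the lower bound follows on the domain of $\mathcal A$, which is a core for both $\mathcal A^{1/2}$ and the form.
\end{proof}

\section{Examples}
The first example bounds $\mu$ for banded symbols. The others show what fails when a sign assumption is dropped.

\begin{example}
Let $a(z)=\sum_{k=-l}^ra_kz^k$ be an $M$-symbol with $l,r\ge1$ and $a_{-l}a_r\ne0$. If $a'(1)=0$, then $a$ is $(l+r-1)$-sectorial.
\end{example}

This follows from the familiar decomposition of a mean zero walk into cycles; see \cite{Varadhan}. Since $\sum_{i>0}i|a_i|=\sum_{j>0}j|a_{-j}|$, the function $a(z)-a(1)$ is a positive multiple of
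\[
\sum_{i,j>0}a_ia_{-j}\big(j(1-z^i)+i(1-z^{-j})\big).
\]
For $|z|=1$, each bracket has the form $\sum_{k=1}^{i+j}(1-w_k)$, with $|w_k|=1$ and $\prod_kw_k=1$. By telescoping, it equals $\sum_k(1-w_k)(1-w_1\cdots w_{k-1})$. Its modulus is therefore at most
\[
\sum_{k'<k}|1-w_k|\,|1-w_{k'}|\le(i+j-1)\re\sum_k(1-w_k).
\]

If $a'(1)\ne0$, let $\rho>0$ maximize $a$ on the positive axis. Then $a(\rho z)$ is an $M$-symbol with zero drift. Thus every $Z$-matrix $T(a)+E\in\QT$ with such a banded symbol and $E\ge0$ belongs to $\M_{l+r-1}$ after the diagonal similarity $A_{ij}\mapsto\rho^{j-i}A_{ij}$.

\begin{example}
Let $\mu>1$. No single $\kappa$ makes \eqref{kato} true for all matrices $T(a)$ whose symbol is a $\mu$-sectorial Laurent polynomial.
\end{example}

Let $\theta=\arccos(1/\mu)$ and $0<\epsilon,\delta<1$. Define $a(e^{\mathbf i\tau})=\epsilon$ for $|\tau|<\delta$, and $a(e^{\mathbf i\tau})=e^{\mathbf i\theta\operatorname{sign}\tau}$ for $\delta\le|\tau|<\pi$. Let $A=T(a)$, and let $G_t>0$ be the geometric mean of $t+a$. By Wiener--Hopf factorization \cite{BS}, the vector $(t+A)^{-1}e_1$ has first entry $1/G_t$, and
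\[
\|(t+A)^{-1}e_1\|^2=\frac1{2\pi G_t}\int_{-\pi}^{\pi}\frac{\exp(\pm\varphi_t)}{|t+a|}\,d\tau .
\]
Here $\varphi_t$ is the conjugate function of $\arg(t+a)$, and the sign is reversed for $A^T$.

For $t\le1$ we have $\theta_t:=\arg(t+e^{\mathbf i\theta})\ge\theta/2$ and $G_t\le2(t+\epsilon)^{\delta/\pi}$. For $|\tau|<\delta$,
\[
-\varphi_t(\tau)=\frac{\theta_t}{\pi}\log\frac{\cos^2(\tau/2)}{\sin\frac{\delta-\tau}2\,\sin\frac{\delta+\tau}2}\ge\frac\theta\pi\log\frac1\delta .
\]
Replace $A$ by $A^T$ if necessary, and take $u=A^{-1}e_1$. Then $\|u\|_A^2=1/G_0=\epsilon^{-\delta/\pi}$, and
\[
\frac{\I_A(u)^2}{\|u\|_A^2}\ge\frac{\delta^{-\theta/\pi}}2\int_0^1\frac\delta\pi\,\frac{\epsilon^{\delta/\pi}\,dt}{(t+\epsilon)^{1+\delta/\pi}}\longrightarrow\frac{\delta^{-\theta/\pi}}2\qquad(\epsilon\to0).
\]
This is unbounded as $\delta\to0$. The Fej\'er means of $a$ are $\mu$-sectorial Laurent polynomials whose Toeplitz matrices converge strongly to $T(a)$. The claim follows from Lemma \ref{accretive}.

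\begin{example}
The dependence on $m$ in Theorem \ref{finite} cannot be removed.
\end{example}

Let $T_m$ be the $m\times m$ section of $T(\sqrt{1-z})$, which is upper triangular and $\sqrt2$-sectorial. Let $D=\operatorname{diag}(\delta,\dots,\delta^m)$ with $0<\delta<1$. Then $A=DT_mD\oplus I$ is an invertible $\sqrt2$-sectorial $M$-matrix in $\QT$, with symbol $1$. The matrix $S=(DT_mD)^{1/2}$ is upper triangular, with $S_{ii}=\delta^i$ and
\[
(\delta^i+\delta^j)S_{ij}=\delta^{i+j}(T_m)_{ij}-\sum_{i<k<j}S_{ik}S_{kj},\qquad i<j .
\]
Induction on $j-i$ gives $S_{ij}=O(\delta^j)$, so $D^{-1}S\to I$ as $\delta\to0$. For $u=D^{-1}\one\oplus0$ we get $\|(A^T)^{1/2}u\|^2\to m$, whereas
\[
\|u\|_A^2=\one^TT_m\one=\sum_{j=0}^{m-1}\binom{2j}{j}4^{-j}\le2\sqrt m .
\]

\begin{example}
Corollary \ref{parts} can fail if the correction has a single negative entry.
\end{example}

Let $A=T(2-z-z^{-1})-e_1e_1^T$ and $u_i=\max(1-i/n,0)$. Then $\|A^{1/2}u\|^2=\sum_i(u_i-u_{i+1})^2\le1/n$. The symbol $s=|1-z|$ is symmetric and vanishes at $1$, so the first entry of $T(s)u$ tends to $\sum_{k\ge0}s_k=s_0/2>0$. The two parts of $A^{1/2}$ therefore cancel on these vectors.

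\section{Conclusions}
For quasi-Toeplitz $M$-matrices with a $\mu$-sectorial symbol and a nonnegative correction, Kato's estimate holds with constants that depend only on $\mu$. In this class, admissible relative perturbations of the data, and relative errors in the two parts of the square root, affect every vector $A^{1/2}u$ by a proportional relative amount, however close $A$ is to a singular matrix. Kato's estimate itself survives finite corrections of any sign, provided the matrix remains sectorial. We have not tried to optimize the powers of $\mu$ or the dependence on $m$. The results concern the Euclidean norm, and the error made by truncating $E_S$ to a finite size must still be bounded separately.

\end{document}
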